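\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\VV}{\mathcal V}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\zz}{\boldsymbol z}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Global Identification with Network-Adaptive Instruments and an Unknown Distance Kernel}}
\author{Claude}
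\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Niu and Xu (2026) identify a spatial autoregressive model with endogenous covariates and endogenous, parametric network weights. They assume either that their moments separate all false networks or that all candidate networks share eigenvectors. We prove joint identification without either assumption and without a parametric kernel. With continuously distributed characteristics, the mean coefficients and every group's kernel are globally identified as soon as spillovers do not cancel, each group has three units, and the instruments move each covariate in three directions. None of these three requirements can be relaxed. For parametric kernels, one moment more than the number of parameters suffices, and the original moments of Niu and Xu attain this count for almost every first stage. We also characterize exactly the fixed symmetric networks that are identified up to normalization, and we bound the separation from below uniformly in the network size.
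\end{abstract}

\section{Introduction}

A regression with spillovers poses two identification problems when the network is unknown. Outcome spillovers must be distinguished from covariate spillovers \citep{Manski}, and both must be distinguished from the shape of the network. For example, if investment in one city raises growth in a distant city, the reason may be a direct link with slow decay or a chain of short links with strong feedback. The difficulty increases when both investment and economic distance are endogenous.

\citet{NX} address this setting with network-adaptive instrumental variables (NIV). They residualize the instruments on the observed distances and multiply them by powers of a candidate weighting matrix. Their main result, Theorem 4.1, identifies the coefficients and decay parameters under a global separation condition, which states that no false network can satisfy the moments. Of their two sufficient conditions, the span restriction is equivalent to separation. The other requires four eigenvectors per group that are common to all candidate networks. For the Gaussian kernel this fails whenever the pairwise distances are distinct (Section \ref{sec:main}). For general geometries, their Proposition C.1 confines false solutions to a null set but does not exclude them.

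The related literature has two strands. The first takes the weights as observed. It supplies network-power instruments \citep{KP}, identification from linear independence of $I,G,G^2$ \citep{BDF}, and corrections for endogenous weights \citep{QL}. Residualizing on the network is closely related to the recentering of \citet{BH}. The second strand treats the weights as unknown. \citet{PSB}, \citet{Sun} and \citet{GQZ} develop series estimators for weights that are functions of exogenous distances, and \citet{Park} estimates parametric exposure maps from design-based moments. \citet{BBDI} use a parametrization by distance, and \citet{BBDJ} use pairs known to be unlinked. The closest identification analysis is that of \citet{DRS}, who give sufficient conditions for recovering a predetermined, possibly directed network from the full reduced-form matrix. They note that comparing two structures leads to an equation in $I,G_0,G,GG_0$, to which the argument for known networks does not apply, and they proceed by other means.

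This paper analyzes that equation directly. Our key lemma shows that, for distance kernels, every nontrivial combination of these four matrices has the largest possible rank after the within transformation. We obtain four results.
\begin{enumerate}[(1)]
\item The coefficients and the kernels are globally identified in a nonparametric class, with unrestricted fixed effects and a first stage of rank three per covariate and group (Theorem \ref{thm:main}). The thresholds are sharp (Proposition \ref{prop:sharp}).
\item For parametric kernels, one surplus moment suffices. In particular, the separation condition of \citet{NX} holds for almost every first stage (Theorem \ref{thm:finite}).
\item For a fixed network with arbitrary symmetric candidate weights, we give a necessary and sufficient condition for identification up to normalization. It holds for almost every geometry (Theorem \ref{thm:fixed} and Proposition \ref{prop:generic}).
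\item In large networks, the moments bound the parameter error linearly, with a constant independent of the sample size and a remainder of order $N^{-1/2}$ (Theorem \ref{thm:large}).
\end{enumerate}
The eigenvector theorem of \citet{NX} covers symmetric designs outside our geometric assumptions, under a different relevance condition, and remains the appropriate tool there. We do not revisit their estimation theory.

Section \ref{sec:model} describes the model, and Section \ref{sec:moments} derives the moments. Section \ref{sec:id} contains the identification results, Section \ref{sec:large} treats large networks, and Section \ref{sec:conc} concludes. Proofs are in Appendix \ref{app}.

\section{Model Setup}\label{sec:model}

There are $\bar r$ groups, with sizes $n_r$ summing to $N$. Unit $i$ has characteristics $w_i\in\RR^{d_w}$, where $d_w\ge1$, and $W_r$ collects the characteristics in group $r$. Let $d_{il}=\|w_i-w_l\|^2$. For a kernel $K$, the matrix $G_r(K)$ has zero diagonal and off-diagonal entries $K(d_{il})$. With $G_{0r}=G_r(K_{0r})$, the model of \citet{NX} is
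\begin{equation}\label{eq:model}
y_r=\rho_0G_{0r}y_r+X_r\beta_{10}+G_{0r}X_r\beta_{20}+\alpha_r\one+(I+\delta_0G_{0r})\ep_r .
\end{equation}
The matrix $X_r$ has columns $X_{r1},\dots,X_{rk}$, and $Z\in\RR^{N\times k}$ contains the candidate instruments. The variables $y,X,Z,\alpha,\ep$ have finite second moments, and $S_{0r}=I-\rho_0G_{0r}$ is nonsingular almost surely. The characteristics and covariates may be dependent on the disturbances. The fixed effects may be dependent on all other variables, including $Z$.

Let $\KK$ be the class of continuous functions $K:[0,\infty)\to(0,1]$ with $K(0)=1$ and $K(d)\to0$ as $d\to\infty$. The two endpoint conditions fix the scale and level of the kernel. The class contains the Gaussian kernel $e^{-\theta d}$, the logistic kernel $2/(1+e^{\theta d})$ and their mixtures, for $\theta>0$.

A candidate parameter is $\eta=(\rho,\beta_1,\beta_2,K_1,\dots,K_{\bar r})$, with coefficients ranging over $\RR^{2k+1}$. Write $G_r=G_r(K_r)$, $S_r=I-\rho G_r$ and $J_r=I-\one\one^\top/n_r$. The within residual and the net spillover coefficient are
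\[
u_r(\eta)=J_r(S_ry_r-X_r\beta_1-G_rX_r\beta_2),\qquad c_0=\beta_{20}+\rho_0\beta_{10}.
\]
Symbols without a group index denote stacked vectors or block-diagonal matrices, or refer to a single group when only one is under discussion. We write $U=\one\one^\top-I$.

\section{Network-Adaptive Moments}\label{sec:moments}

Let $\FF$ be the sigma-field generated by the within-group distances. Put $R_Z=Z-\EE[Z\mid\FF]$ and $\zz=\vect(R_Z)$.

\begin{assumption}[Network-conditional exclusion]\label{as:excl}
$\EE[\ep\mid Z,\FF]=\EE[\ep\mid\FF]$.
\end{assumption}

Under the information equivalence maintained by \citet{NX}, this is their exclusion restriction. Define
\[
\MM(\eta)=\EE[u(\eta)\zz^\top\mid\FF].
\]
We call $\eta$ a \emph{zero} if $\MM(\eta)=0$ almost surely. Equivalently, $\EE[(A\zz)^\top u(\eta)]=0$ for every bounded $\FF$-measurable matrix $A$. The NIV moments are the particular choices
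\begin{equation}\label{eq:niv}
N^{-1}\EE[(G^sR_Z)^\top u(\eta)],\qquad s=0,\dots,q.
\end{equation}

Let $\Gamma_{rj}=\EE[X_{rj}\zz^\top\mid\FF]$ and $\gamma_r=\EE[\alpha_r\zz\mid\FF]$. We call the fixed effects \emph{exogenous} if every $\gamma_r$ is zero, as it is when they are constants. For each covariate $j$, define
\begin{equation}\label{eq:Delta}
\begin{gathered}
\Delta_{rj}=e_{0j}I+e_{1j}G_{0r}+e_{2j}G_r+e_{3j}G_rG_{0r},\qquad T_{rj}=J_r\Delta_{rj}S_{0r}^{-1},\\
e_{0j}=\beta_{10,j}-\beta_{1j},\qquad e_{1j}=\beta_{20,j}+\rho_0\beta_{1j},\\
e_{2j}=-\beta_{2j}-\rho\beta_{10,j},\qquad e_{3j}=\rho_0\beta_{2j}-\rho\beta_{20,j}.
\end{gathered}
\end{equation}

\begin{lemma}[Form of the moments]\label{lem:form}
Under Assumption \ref{as:excl}, for any bounded $\FF$-measurable candidate matrices $G_r$, the rows of $\MM(\eta)$ belonging to group $r$ are
\begin{equation}\label{eq:form}
\MM_r(\eta)=\sum_{j=1}^kT_{rj}\Gamma_{rj}+J_rS_rS_{0r}^{-1}\one\gamma_r^\top .
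\end{equation}
In particular, $\eta_0$ is a zero. The coefficients satisfy
\begin{equation}\label{eq:ids}
e_{1j}+\rho_0e_{0j}=c_{0j},\quad e_{3j}+\rho_0e_{2j}=-\rho c_{0j},\quad
e_{0j}e_{3j}-e_{1j}e_{2j}=c_{0j}(\beta_{2j}+\rho\beta_{1j}).
\end{equation}
Conversely, if $(f_0,\dots,f_3)$ satisfies $f_1+\rho_0f_0=1$, then there are coefficients with $\rho=-f_3-\rho_0f_2$ and $e_{sj}=c_{0j}f_s$ for all $s$ and $j$.
\end{lemma}

\section{Identification}\label{sec:id}

We first identify the coefficients and kernels from $\MM$. We then reduce the number of moments for parametric kernels, and finally turn to nonrandom networks.

\subsection{Geometry and relevance}

\begin{assumption}[Geometry]\label{as:geo}
Every group has $n_r\ge3$, the true and candidate kernels belong to $\KK$, and one of the following holds.
\begin{enumerate}[(a)]
\item The support of each $W_r$ is all of $\RR^{d_wn_r}$.
\item Each $W_r$ has a Lebesgue density, and the true and candidate kernels are real analytic on $(0,\infty)$.
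\end{enumerate}
\end{assumption}

Neither alternative requires independent characteristics or a monotone kernel. Under (b), the support can be arbitrarily small.

The directions in which the instruments move covariate $j$ in group $r$, holding that group's other covariates fixed, form the space
\[
\VV_{rj}=\{\Gamma_{rj}a:\ a\in\RR^{Nk},\ \Gamma_{rj'}a=0\text{ for all }j'\ne j\}.
\]

\begin{assumption}[Relevance]\label{as:rel}
Almost surely, $\dim\VV_{rj}\ge3$ for all $r$ and $j$. If the fixed effects are exogenous, only $\dim\VV_{rj}\ge2$ is required.
\end{assumption}

If units are independent given $\FF$, for instance, it is enough that three units per group have a nonsingular conditional covariance between their own covariates and instruments. The instruments may be irrelevant for everyone else. Thus the reduced-form matrix need not be identified by the first stage.

\subsection{Global identification with an unknown kernel}\label{sec:main}

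\begin{lemma}[Maximal rank]\label{lem:rank}
Consider one group of size $n$ under Assumption \ref{as:geo}, and let
\[
\Delta=e_0I+e_1G(K_0)+e_2G(K)+e_3G(K)G(K_0)
\]
with constant coefficients. Unless $e_0=e_3=0$ and $e_1K_0+e_2K\equiv0$, we have $\rank(J\Delta)=n-1$ with positive probability. Under (b), this probability is one.
\end{lemma}

A false parameter therefore mispredicts the response of within-group outcome differences in all directions but one. An endogenous fixed effect can absorb one further direction, so a third direction detects the error.

\begin{theorem}[Joint identification without a separation condition]\label{thm:main}
Suppose Assumptions \ref{as:excl}--\ref{as:rel} hold and $c_0\ne0$. Then $\eta_0$ is the only zero. Hence $\rho_0$, $\beta_{10}$, $\beta_{20}$ and the functions $K_{01},\dots,K_{0\bar r}$ are globally identified.
\end{theorem}

\begin{proposition}[Sharpness]\label{prop:sharp}
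Maintain Assumption \ref{as:excl}.
\begin{enumerate}[(i)]
\item If $c_0=0$ and the fixed effects are exogenous, then every $\rho$ and every choice of kernels occurs in some zero.
\item If all groups have two units, there is a continuum of zeros with kernels in $\KK$, for every first stage. These kernels are analytic if the true ones are.
\item Under Assumption \ref{as:geo}(b), let $\eta$ differ from $\eta_0$ only in that $\rho\ne\rho_0$. There is a law of $(X,Z,\alpha,\ep)$ given the distances under which every $\dim\VV_{rj}=2$ and $\eta$ is a zero. The same holds with exogenous fixed effects and $\dim\VV_{rj}=1$.
\end{enumerate}
\end{proposition}

The proofs are given in Appendix \ref{app}. Under Assumptions \ref{as:excl}--\ref{as:rel} with exogenous fixed effects, identification thus holds if and only if $c_0\ne0$. This is the condition familiar from known networks \citep{BDF}.

The eigenvector route does not reach these designs. For the Gaussian kernel with an interval of decay values, \citet[Appendix A]{NX} show that a common eigenvector $v$ must be an eigenvector of the indicator matrix of every distance class. When the distances are distinct, each class is a single pair. If $v_i\ne0$, the support of $v$ must then equal $\{i,l\}$ for every $l\ne i$, which is impossible for $n_r\ge3$.

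Their covariance shape restriction also becomes automatic. For $\delta\ne\delta_0$ and $a>0$, the polynomial $(1+\delta t)^2-a(1+\delta_0t)^2$ is nonzero. Lemma \ref{lem:transfer}(ii) therefore shows that $J(I+\delta G_0)^2J$ and $aJ(I+\delta_0G_0)^2J$ differ with positive probability. If $\operatorname{Cov}(\ep\mid\FF)=\sigma_\ep^2I$ with $\sigma_\ep^2>0$, the conditional covariance of $u(\eta_0)$ then identifies $\delta_0$ and $\sigma_\ep^2$, as in their Theorem 4.5.

\subsection{Identification from finitely many moments}

\begin{assumption}[Parametric kernels]\label{as:par}
The vector of kernels is indexed by $\theta$ in a compact set $\Theta\subset\RR^{d_\theta}$ containing $\theta_0$. The parametrization is one-to-one and Lipschitz in the supremum norm.
\end{assumption}

Write $d_\eta=2k+1+d_\theta$. The Gaussian and logistic families qualify when decays are bounded away from zero. So does their mixture with an unknown logistic weight $a$, because its tail $(1+a)e^{-\theta d}$ determines $(\theta,a)$.

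Let $\varphi_1,\varphi_2,\dots$ list the monomials in the variables $e^{-d_{il}}$, including the constant. A \emph{Gaussian network matrix} is
\[
\Xi=\epsilon\sum_{h\ge1}2^{-h}\varphi_h\Xi_h,
\]
where $\epsilon>0$ is arbitrary and the matrices $\Xi_h$ have independent standard normal entries. They are drawn once, independently of the data, and are held fixed in all population moments.

\begin{theorem}[One surplus moment suffices]\label{thm:finite}
Suppose Assumptions \ref{as:excl}, \ref{as:geo} and \ref{as:par} hold and $c_0\ne0$.
\begin{enumerate}[(i)]
\item Let Assumption \ref{as:rel} hold, and draw $d_\eta+1$ independent $N\times Nk$ Gaussian network matrices $\Xi^{(s)}$. For almost every draw, the moments $N^{-1}\EE[(\Xi^{(s)}\zz)^\top u(\eta)]$ vanish jointly on $\RR^{2k+1}\times\Theta$ only at $\eta_0$.
\item Let Assumption \ref{as:geo}(b) hold, let $S_0^{-1}$ be bounded, and let $\EE[\zz\zz^\top\mid\FF]$ be nonsingular almost surely. Draw an $Nk\times Nk$ Gaussian network matrix $\Xi$. Replace $\vect(X)$ by $\vect(X)+\Xi\zz$, keep $(W,Z,\alpha,\ep)$, and generate $y$ from \eqref{eq:model}. If
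\[
(q+1)k\ge d_\eta+1,
\]
then, for almost every draw, the NIV moments \eqref{eq:niv} vanish on $\RR^{2k+1}\times\Theta$ only at $\eta_0$.
\end{enumerate}
\end{theorem}

The conclusion of (ii) is equivalent to the rank and global separation conditions in Theorem 4.1 of \citet{NX}. These conditions therefore hold after almost every perturbation, however small, of any first stage. With five covariates and ten unrestricted decay parameters, $q=4$ is enough, whereas the eigenvector route requires $q\ge39$. Reduction to finitely many generic restrictions is a known device \citep{Bierens,Sontag}. What makes it applicable here is Lemma \ref{lem:rank}.

The qualification ``almost every'' in (ii) cannot be removed.

\begin{proposition}[An exceptional first stage]\label{prop:exc}
Let Assumptions \ref{as:excl}, \ref{as:geo} and \ref{as:par} hold with one group and an exogenous fixed effect. Suppose $\EE[\vect(X)\zz^\top\mid\FF]=I$ and $|\rho_0|\,\|G_0\|_{\rm op}\le\bar s$ for a constant $\bar s<1$. If $q=2$, then for every $k$ and every $\theta$ near $\theta_0$, some coefficients make \eqref{eq:niv} vanish.
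\end{proposition}

For $k\ge3$ and scalar $\theta$, this example meets the moment count. When $c_0\ne0$, the instruments in part (i) still identify it.

\subsection{Identification in a fixed network}

We now take one group with $n\ge3$ and a nonrandom symmetric $G_0$ with zero diagonal and positive off-diagonal entries. No kernel or Euclidean structure is imposed. A candidate $G$ is any symmetric matrix with zero diagonal, subject to $I-\rho G$ being nonsingular.

Some ambiguity is unavoidable. The scale of $G$ can be moved into the coefficients, and so can a multiple of $U$, because $JU=-J$. Call a zero a \emph{renormalization} if
\[
G=bG_0+tU\ \text{ for some $b\ne0$ and $t\in\RR$},\qquad\text{and}\qquad \rho\beta_{20}=\rho_0\beta_2 .
\]
Call $G_0$ \emph{rigid} if its row sums are not all equal and there is no real $x$ for which $(G_0-xI)^{-1}$ exists and has a constant diagonal.

\begin{theorem}[A necessary and sufficient network condition]\label{thm:fixed}
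Suppose Assumption \ref{as:excl} holds, the fixed effect is exogenous, every $\VV_{1j}=\RR^n$, and $c_0\ne0$. Then every zero is a renormalization if and only if $G_0$ is rigid. In that case, $\eta_0$ is the only zero with $G=G_0$.
\end{theorem}

\begin{proposition}[Almost every geometry is rigid]\label{prop:generic}
For $n=3$, the matrix $G_0$ is rigid unless its three weights are equal. For every $n\ge3$ and every $K_0\in\KK$ analytic on $(0,\infty)$, the matrix $G(K_0)$ is rigid for Lebesgue-almost every configuration.
\end{proposition}

For positive $\theta\ne\theta_0$, the function $e^{-\theta d}-be^{-\theta_0d}-t$ has at most two roots, by Rolle's theorem. A rigid network with three distinct distances therefore identifies the Gaussian decay and all coefficients. Any scalene triangle is an example.

With several groups satisfying the same relevance and exogeneity conditions, one such group is enough. Once the coefficients are known, \eqref{eq:form} gives $J_r(G_{0r}-G_r)=0$ in every group, and symmetry and the zero diagonal give $G_r=G_{0r}$.

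\section{Separation in Large Networks}\label{sec:large}

The asymptotics of \citet{NX} keep the number of groups fixed while their sizes grow. Identification at each $N$ does not prevent the moments from becoming flat in that limit. We now exclude this under primitive conditions, which replace Assumptions \ref{as:geo} and \ref{as:rel}.

\begin{assumption}[Growing design]\label{as:large}
The true parameter, $\bar r$, and the positive constants $\bar n,\underline p,\bar C,\underline\gamma$ and $a>d_w/2$ do not depend on $N$.
\begin{enumerate}[(i)]
\item Each unit is assigned to a unit cube of the integer lattice. Within a group, each occupied cube has between $3$ and $\bar n$ units. The $w_i$ are independent, and $w_i$ is supported on its cube with a density of at least $\underline p$ there.
\item Each $K_{0r}$ is continuous, with $K_{0r}(0)=1>K_{0r}(d)\ge0$ for $d>0$. True and candidate kernels are measurable and bounded in absolute value by $\bar C(1+d)^{-a}$. Coefficients are bounded by $\bar C$.
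\item The smallest singular value of $\Gamma=\EE[\vect(X)\zz^\top\mid\FF]$ is at least $\underline\gamma$ almost surely.
\end{enumerate}
\end{assumption}

We measure the parameter error without reference to a scale normalization:
\[
\dist_N^2(\eta,\eta_0)=\|\beta_1-\beta_{10}\|^2+\frac1N\EE\Big[\|\rho G-\rho_0G_0\|_F^2+\sum_{j=1}^k\|\beta_{2j}G-\beta_{20,j}G_0\|_F^2\Big].
\]

\begin{theorem}[Uniform separation]\label{thm:large}
Suppose Assumptions \ref{as:excl} and \ref{as:large} hold and $c_0\ne0$. There is a constant $C$ such that, for all $N$ and all candidates $\eta$,
\[
\dist_N^2(\eta,\eta_0)\le C\Big\{\frac1N\EE\|\MM(\eta)\|_F^2+\frac1N\Big\}.
\]
\end{theorem}

The first term in braces is the squared supremum of the pooled moments $N^{-1}\EE[(A\zz)^\top u(\eta)]$ over bounded $\FF$-measurable $A$ with $\EE\|A\|_F^2\le N$. The bound requires no smoothness of the candidate kernels and no restriction on the fixed effects. In this sense, recovering the kernel from the moments is a well-posed problem despite the endogeneity.

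\section{Conclusion}\label{sec:conc}

When characteristics are continuously distributed, global separation follows from the structure of the model. Three units per group and three directions of instrument variation identify the coefficients together with nonparametric kernels, provided that spillovers do not cancel. Parametric kernels need only one surplus moment. Fixed networks are identified up to normalization exactly when they are rigid, and separation persists in growing random designs.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:form}]
Assumption \ref{as:excl} gives $\EE[\ep\zz^\top\mid\FF]=\EE[\ep\mid\FF]\,\EE[\zz^\top\mid\FF]=0$. Multiplying \eqref{eq:model} by $\zz^\top$ and conditioning on $\FF$ therefore yields
\[
\EE[y_r\zz^\top\mid\FF]=\sum_j(\beta_{10,j}I+\beta_{20,j}G_{0r})S_{0r}^{-1}\Gamma_{rj}+S_{0r}^{-1}\one\gamma_r^\top .
\]
Substitute this into $\MM_r(\eta)$ and use
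\begin{equation}\label{eq:fact}
\Delta_{rj}=S_r(\beta_{10,j}I+\beta_{20,j}G_{0r})-(\beta_{1j}I+\beta_{2j}G_r)S_{0r}
\end{equation}
to obtain \eqref{eq:form}. The identities \eqref{eq:ids} follow by expanding \eqref{eq:Delta}. For the converse, take the stated $\rho$ and set $\beta_1=\beta_{10}-f_0c_0$ and $\beta_2=-\rho\beta_{10}-f_2c_0$. This gives the required $e_{0j}$ and $e_{2j}$, and \eqref{eq:ids} gives the required $e_{1j}$ and $e_{3j}$.
\end{proof}

A \emph{split configuration} of a group partitions its units into clusters and assigns locations within each cluster. Coincident locations are allowed. Weights within a cluster are given by the kernels, and weights between clusters are zero.

\begin{lemma}[From split to actual configurations]\label{lem:transfer}
Consider one group under Assumption \ref{as:geo}. Each of the following conclusions holds with positive probability and, under (b), for Lebesgue-almost every configuration.
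\begin{enumerate}[(i)]
\item $\psi(G_0,G)\ne0$, where $\psi$ is any polynomial in the entries that is invariant under relabeling the units and is nonzero at some split configuration.
\item $J\phi(G)J\ne0$, where $\phi$ is any nonzero polynomial in one variable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Translate the clusters far apart. The weights between them tend to zero, so by continuity $\psi\ne0$ on a nonempty open set of actual configurations. This proves the claim under (a).

Under (b), $\psi$ is analytic on the open set of configurations with distinct points, whose complement is null. That set is connected if $d_w\ge2$. If $d_w=1$, relabeling permutes its components transitively. Hence $\psi$ vanishes identically on no component. The zero set of a nonzero real analytic function on a connected open set is Lebesgue null \citep{Mityagin}.

(ii) Split the group into singletons and one pair at distance $d$. The difference vector of the pair is orthogonal to $\one$ and is an eigenvector of $G$ with eigenvalue $-K(d)$. Choose $d$ with $\phi(-K(d))\ne0$ and apply (i) to $\|J\phi(G)J\|_F^2$.
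\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
The rank of $J\Delta$ is $n-1$ exactly when no nonzero $v\perp\one$ satisfies $v^\top\Delta=0$, that is, when $\det(\Delta\Delta^\top+\one\one^\top)\ne0$. At a split configuration, $\Delta$ is block diagonal. Call a cluster \emph{good} if its block is nonsingular.

By Lemma \ref{lem:transfer}, it suffices to split the group into good clusters and at most one additional singleton. A left null vector is then supported on that singleton, so it is orthogonal to $\one$ only if it is zero.

\emph{Step 1: singletons and pairs.} If $e_0\ne0$, singletons are good. Suppose $e_0=0$. A pair with weights $x=K_0(d)$ and $x'=K(d)$ has a block with eigenvalues
\[
e_3xx'\pm(e_1x+e_2x').
\]
If some pair is good, use $\lfloor n/2\rfloor$ copies of it. Otherwise $|e_1x+e_2x'|=|e_3|xx'$ for all $d$. If $e_3=0$, this is the case excluded in the statement. We may therefore divide by $e_3$ and assume $e_3=1$. Since $xx'>0$, continuity gives a fixed sign $\sigma$ with $e_1x+e_2x'=\sigma xx'$ for all $d$. Thus
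\begin{equation}\label{eq:had}
\Delta=GG_0+\sigma\,G\circ G_0,
\end{equation}
where $\circ$ is the entrywise product.

If $\sigma=-1$, put all $n$ units at one point. Then $\Delta=U^2-U$ has eigenvalues $(n-1)(n-2)$ and $2$, so this cluster is good.

\emph{Step 2: normal form when $\sigma=1$.} Now $e_1/x'+e_2/x=1$, and $e_1e_2\ne0$ because neither kernel is constant. Replace $x$ by $-x/e_2$ and $x'$ by $x'/e_1$. This multiplies \eqref{eq:had} by a nonzero constant. In the new scale,
\[
\frac1{x'}-\frac1x=1,\qquad x'=\frac{x}{1+x},\qquad \Delta=GG_0+G_0-G .
\]
The ratio $x/x'=1+x$ has constant sign and tends to one as $d\to\infty$. Hence all weights $x$ and $x'$ have one common sign.

Place four units at $-t,-1,1,t$ on a line. Let $a,b,g,h$ be the rescaled true weights at separations $2t$, $2$, $t-1$ and $t+1$, respectively. Primes denote the corresponding candidate weights. There are arbitrarily large $t$ with $g\ne h$. Otherwise $s\mapsto K_0(s^2)$ would be eventually periodic, although it is positive and tends to zero. Let $t\to\infty$ along such values. Then $a,g,h\to0$, while $b\ne0$ is fixed.

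\emph{Step 3: a good triple.} For large $t$, the units at $-1,1,t$ have three distinct weights. Label them $1,2,3$, and let $x_i$ be the weight of the pair not containing $i$. For $\{i,l,v\}=\{1,2,3\}$,
\[
(G_0^{-1})_{il}=\frac1{2x_v},\qquad (G_0^{-1})_{ii}=-\frac{x_i}{2x_lx_v},
\]
and $G^{-1}$ has the same form with primes. Substituting $x_i'=x_i/(1+x_i)$ gives
\[
2G^{-1}\Delta G_0^{-1}=2(I+G^{-1}-G_0^{-1})=\one\one^\top+\diag(1/p_i),
\qquad p_i=\frac{(1+x_i)x_lx_v}{(x_i-x_l)(x_i-x_v)} .
\]
Lagrange interpolation of $s\mapsto1+s$ at $x_1,x_2,x_3$, evaluated at zero, gives $\sum_ip_i=1$. The displayed matrix has determinant
\[
\frac{1+\sum_ip_i}{p_1p_2p_3}=\frac{2}{p_1p_2p_3}\ne0 .
\]
So the triple is good.

\emph{Step 4: a good quadruple.} Reflection about the origin splits $\RR^4$ into even and odd vectors. On these two subspaces, in the coordinates of the units at $t$ and $1$, the matrix $G_0$ acts as
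\[
\begin{pmatrix}\pm a&s_\pm\\ s_\pm&\pm b\end{pmatrix},\qquad s_\pm=g\pm h\ne0 .
\]
The matrix $G$ has the same form, with $s_\pm'=g'\pm h'$. We have $s_+'/s_+\to1$ because $g$ and $h$ share a sign, and $s_-'/s_-=\{(1+g)(1+h)\}^{-1}\to1$. The two blocks of $\Delta=(G+I)(G_0-I)+I$ are therefore
\[
\Delta^\pm=\begin{pmatrix}(1\pm1)aa'+s_\pm s_\pm'& s_\pm\{\pm b+o(1)\}\\ s_\pm\{\pm b'+o(1)\}&(1\pm1)bb'+s_\pm s_\pm'\end{pmatrix}.
\]
Since $aa'>0$, $bb'>0$ and $s_\pm\to0$, for large $t$ we obtain
\[
\det\Delta^-=-s_-^2\{bb'+o(1)\}<0,\qquad \det\Delta^+\ge s_+^2\{bb'+o(1)\}>0 .
\]
So the quadruple is good. Every $n\ge3$ is a sum of threes, at most one four and at most one one, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that, if $c_0\ne0$,
\begin{equation}\label{eq:key}
\eta\ne\eta_0\ \Longrightarrow\ \text{for some $(r,j)$, $\rank T_{rj}=n_r-1$ with positive probability,}
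\end{equation}
and with probability one under (b). If the conclusion fails, Lemma \ref{lem:rank} gives $e_{0j}=e_{3j}=0$ and $e_{1j}K_{0r}+e_{2j}K_r\equiv0$ for all $r$ and $j$. Then $\beta_1=\beta_{10}$ and $e_{1j}=c_{0j}$. Evaluating at $d=0$ gives $e_{2j}=-c_{0j}$. A coordinate with $c_{0j}\ne0$ now gives $K_r=K_{0r}$ for all $r$, and $\rho=\rho_0$ by \eqref{eq:ids}. Finally, $\beta_{2j}=-e_{2j}-\rho\beta_{10,j}=\beta_{20,j}$ for every $j$. This proves \eqref{eq:key}.

Suppose $\eta\ne\eta_0$ is a zero, and take $(r,j)$ from \eqref{eq:key}. Apply \eqref{eq:form} to the vectors $a$ in the definition of $\VV_{rj}$. This shows that $T_{rj}$ maps $\VV_{rj}$ into the span of $J_rS_rS_{0r}^{-1}\one$, and to zero if $\gamma_r=0$. With positive probability, the null space of $T_{rj}$ has dimension one. On that event $\dim\VV_{rj}\le2$, and $\dim\VV_{rj}\le1$ if $\gamma_r=0$. This contradicts Assumption \ref{as:rel}.
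\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Take $\beta_1=\beta_{10}$ and $\beta_2=-\rho\beta_{10}$. All $e_{sj}$ vanish, and so does \eqref{eq:form}.

(ii) For $\tau>0$, let $K_r=(1+\tau)K_{0r}/(1+\tau K_{0r})\in\KK$. Choose coefficients by Lemma \ref{lem:form}, with $f=(0,1+\tau,-1,\tau)/(1+\tau)$. For a pair with weights $x$ and $x'$, the matrix $J_r\Delta_{rj}$ is a multiple of $\{\tau xx'-(1+\tau)x+x'\}J_r=0$. The last term of \eqref{eq:form} vanishes because $\one$ is an eigenvector of both $S_r$ and $S_{0r}$.

(iii) By Proposition \ref{prop:generic}, proved independently below, $\one$ and $G_{0r}\one$ are linearly independent almost surely. If $S_rS_{0r}^{-1}\one=\kappa\one$, then $(1-\kappa)\one=(\rho-\kappa\rho_0)G_{0r}\one$, which forces $\rho=\rho_0$. Hence $b_r=J_rS_rS_{0r}^{-1}\one\ne0$.

The map $(x,\tau)\mapsto T_{rj}x+\tau b_r$ sends $\RR^{n_r+1}$ into $\one^\perp$, so it has two linearly independent null vectors $(x_{rj}^{(s)},\tau_{rj}^{(s)})$, $s=1,2$. Their $x$-components are linearly independent because $b_r\ne0$. Choose them measurably by Gaussian elimination, with norms at most $(1+\|S_{0r}^{-1}\|_{\rm op})^{-1}$.

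Let $Z$ have independent standard normal entries, independent of the distances, and let $Z_{rsj}$ be instrument $j$ of unit $s$ in group $r$. Set $\ep=0$ and
\[
X_{rj}=\sum_{s=1}^2x_{rj}^{(s)}Z_{rsj},\qquad \alpha_r=\sum_j\sum_{s=1}^2\tau_{rj}^{(s)}Z_{rsj}.
\]
All second moments are finite, $\dim\VV_{rj}=2$, and \eqref{eq:form} vanishes. For the last claim, use one null vector of $T_{rj}$ and set $\alpha_r=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
In both parts, the moment vector $m(\eta)\in\RR^L$ has $L\ge d_\eta+1$ and vanishes at $\eta_0$. It is affine in the normal draws, so it is a Gaussian field indexed by $\eta$. By Assumption \ref{as:par}, the finite second moments and the weights $2^{-h}$, its paths are almost surely Lipschitz on compact sets and its covariance is continuous.

Suppose that the covariance of $m(\eta)$ is nonsingular for every $\eta\ne\eta_0$. We use the covering argument behind Bulinskaya's lemma \citep[Chapter 6]{AW}. On a compact set excluding $\eta_0$, the densities of $m(\eta)$ are uniformly bounded. Take a $t$-net of that set with $O(t^{-d_\eta})$ points. If $m$ has a root in the set and Lipschitz constant at most $B$, then $\|m\|\le Bt$ at some net point. This has probability $O(t^{L-d_\eta})$, which tends to zero with $t$. A countable union over $B$ and over compact sets gives the conclusion.

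It remains to prove nonsingularity. Note first that an integrable $\FF$-measurable variable $V$ with $\EE[V\varphi_h]=0$ for all $h$ is zero almost surely, because a finite signed measure on a cube is determined by its moments.

In (i), the coordinates of $m(\eta)$ are independent, with variance proportional to
\[
\sum_h4^{-h}\|\EE[\varphi_h\MM(\eta)]\|_F^2 .
\]
This is positive for $\eta\ne\eta_0$ by Theorem \ref{thm:main}.

In (ii), the perturbation adds $T\Xi\zz$ to $u(\eta)$, where $T=(T_1,\dots,T_k)$ and $T_j=\diag_r(T_{rj})$. A nontrivial linear combination of \eqref{eq:niv} uses an instrument $\Phi\zz$ with $\Phi=(\phi_1(G),\dots,\phi_k(G))$, where some polynomial $\phi_v$ is nonzero. Writing $\Sigma=\EE[\zz\zz^\top\mid\FF]$, its random part is $N^{-1}\EE\tr(\Sigma\Phi^\top T\Xi)$. If this has zero variance, then $\Sigma\Phi^\top T=0$ almost surely. Hence $\phi_v(G_r)T_{rj}=0$ for all $r$ and $j$. By \eqref{eq:key}, some $T_{rj}$ has range $\one^\perp$ almost surely. Then $\phi_v(G_r)J_r=0$ almost surely, contradicting Lemma \ref{lem:transfer}(ii).
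\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exc}]
Let $H_0=G_0S_0^{-1}$. For scalars $b_1,b_2$, set $\beta_1=\beta_{10}+b_1c_0$ and $\beta_2=b_2c_0-\rho\beta_{10}$. By \eqref{eq:fact},
\[
T_j=c_{0j}J(H_0-\rho GH_0-b_1I-b_2G).
\]
All moments in \eqref{eq:niv} therefore vanish if
\[
\EE\tr\{G^sJ(\rho GH_0+b_1I+b_2G)\}=\EE\tr(G^sJH_0),\qquad s=0,1,2.
\]
This is a square linear system in $(\rho,b_1,b_2)$ that is continuous in $\theta$. It suffices to show that it is nonsingular at $\theta_0$.

At $\theta_0$, the matrix in parentheses on the left is $\phi(G_0)S_0^{-1}$, where $\phi(t)=\rho t^2+(b_1+b_2t)(1-\rho_0t)$. Since $\phi$ has degree at most two, a solution of the homogeneous system satisfies $\EE\tr\{J\phi(G_0)S_0^{-1}\phi(G_0)J\}=0$. As $S_0^{-1}$ is positive definite, $\phi(G_0)J=0$ almost surely. Lemma \ref{lem:transfer}(ii) gives $\phi=0$, so $b_1=b_2=\rho=0$.
\end{proof}

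\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By \eqref{eq:form} and $\VV_{1j}=\RR^n$, a candidate is a zero if and only if $J\Delta_j=0$ for all $j$. We repeatedly use that a symmetric matrix $A$ with $JA=0$ is a multiple of $\one\one^\top$.

\emph{Sufficiency.} Let $G_0$ be rigid and let $\eta$ be a zero. Take $j$ with $c_{0j}\ne0$ and drop that index.

If $\beta_2+\rho\beta_1=0$, then \eqref{eq:fact} gives $\Delta=S(e_0I+e_1G_0)$. Since $S$ is nonsingular, $e_0I+e_1G_0$ has rank at most one. Also $(e_0,e_1)\ne0$ by \eqref{eq:ids}. The vanishing principal minors of order two then force all weights of $G_0$ to be equal, contrary to rigidity. Hence $\beta_2+\rho\beta_1\ne0$, and \eqref{eq:ids} gives $e_0e_3\ne e_1e_2$.

Suppose $e_3\ne0$. Put
\[
A=G+\frac{e_1}{e_3}I,\qquad B=G_0+\frac{e_2}{e_3}I,\qquad \kappa=\frac{e_1e_2-e_0e_3}{e_3^2}\ne0 .
\]
Then $J(AB-\kappa I)=0$. A nonzero null vector of $B$ would be proportional to $\one$, which would make the row sums of $G_0$ equal. So $B$ is invertible, and $J(A-\kappa B^{-1})=0$. Thus $A-\kappa B^{-1}$ is a multiple of $\one\one^\top$. Because $A$ has a constant diagonal, so does $B^{-1}$, again contrary to rigidity.

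Therefore $e_3=0$ and $e_1e_2\ne0$. Now $\Delta$ is symmetric, so $e_1G_0+e_2G=e_0U$. This gives $G=bG_0+tU$ with $b\ne0$.

For a coordinate with $c_{0j}=0$, \eqref{eq:fact} gives $\Delta_j=(e_{0j}I+e_{2j}G)S_0$. Since $G$ is not a multiple of $U$, we get $e_{2j}=0$, and then $e_{3j}=0$ by \eqref{eq:ids}. Thus all $e_{3j}$ vanish, which says that $\rho\beta_{20}=\rho_0\beta_2$.

If also $G=G_0$, then $J\{e_{0j}I+(e_{1j}+e_{2j})G_0\}=0$ gives $e_{0j}=0$ and $e_{2j}=-e_{1j}$. As in the proof of \eqref{eq:key}, the coefficients are the true ones.

\emph{Necessity.} Let $G_0$ fail to be rigid. We first find a real $x$ and a symmetric $A$ with constant diagonal such that $JAB=J$, where $B=G_0-xI$. If a resolvent has a constant diagonal, take $A=B^{-1}$. Otherwise $G_0\one=x\one$, and $x$ is a simple eigenvalue by the Perron--Frobenius theorem. In that case take $A=B^++v\one^\top+\one v^\top$, where $B^+$ is the Moore--Penrose inverse and $v_i=-B^+_{ii}/2$.

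Let $A_t=A+t\one\one^\top$, let $a_t$ be its diagonal value, and put $G=A_t-a_tI$. For large $t$, the off-diagonal entries of $G$ are positive. Moreover,
\[
0=J(A_tB-I)=J\{-(1+xa_t)I+a_tG_0-xG+GG_0\}.
\]
Put $\sigma=1-\rho_0x$ and $\nu=\sigma a_t-\rho_0$. Since $(\sigma,\rho_0)\ne0$, we have $\nu\ne0$ for large $t$. Apply Lemma \ref{lem:form} with $f=(-1-xa_t,\,a_t,\,-x,\,1)/\nu$. It yields a zero with $\rho=-\sigma/\nu$ and $e_{3j}=c_{0j}/\nu$. This zero is not a renormalization.

It remains to check that $\nu(I-\rho G)=\sigma A_t-\rho_0I$ is nonsingular for large $t$. Its determinant is affine in $t$. In the first case, the matrix equals $B^{-1}S_0$ at $t=0$, so the determinant is not identically zero. In the second case, $\sigma\ne0$ because $S_0\one=\sigma\one$. The compression of the matrix to $\one^\perp$ is $B^+S_0$, which is nonsingular on that subspace. Hence the coefficient of $t$ in the determinant is nonzero.
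\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Let $\chi(x)=\det(xI-G_0)$, and let $p_i(x)$ be the same determinant with row and column $i$ deleted. The $p_i(x)$ form the diagonal of the adjugate of $xI-G_0$, and $\sum_ip_i=\chi'$. If $G_0$ is not rigid, all $p_i(x)$ agree at some real $x$. For a resolvent with constant diagonal this is Cramer's rule. For equal row sums, the adjugate at the Perron root is a multiple of $\one\one^\top$.

If $n=3$, then $p_i(x)=x^2-x_i^2$, where $x_i$ is the weight opposite $i$. This proves the first claim. The second claim for $n=3$ follows from Lemma \ref{lem:transfer}(i) applied to $\sum_{i<l}(x_i-x_l)^2$.

Let $n\ge4$. The polynomials $p_1-p_2$ and $\chi'-np_1$ have degree at most $n-3$, because every $p_i$ is monic of degree $n-1$ with no term in $x^{n-2}$. Their Sylvester resultant, formed with degrees $n-3$, is a polynomial in $G_0$ that vanishes whenever $G_0$ is not rigid.

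Consider a split configuration made of a triple $\{1,2,3\}$ with distinct weights, some pairs, and at most one singleton. Such a triple exists by Steps 2 and 3 of the proof of Lemma \ref{lem:rank}. Its eigenvalues are nonzero. They are also simple, since a multiple eigenvalue would annihilate all three $x^2-x_i^2$. A pair has eigenvalues $\pm K_0(d)$, so the pairs can be chosen to make all roots of $\chi$ simple.

At this configuration, $p_1-p_2$ is a nonzero constant times the characteristic polynomial of the units outside the triple. It has degree exactly $n-3$. At each of its roots, $p_1=0$ and $\chi'\ne0$. The resultant is therefore nonzero. Apply Lemma \ref{lem:transfer}(i) to the sum of its squares over all relabelings.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Throughout, $C$ denotes constants independent of $N$ and $\eta$. Bounded cube occupancy and $a>d_w/2$ bound the absolute row sums, and hence the operator norms, of $G$ and $G_0$. Write $\Delta_j=\diag_r(\Delta_{rj})$ and $\Delta=(\Delta_1,\dots,\Delta_k)$.

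\emph{Step 1: removing the fixed effects.} By \eqref{eq:form} and $\rank(I-J)=\bar r$, the matrix $\MM(\eta)\Gamma^{-1}(I_k\otimes S_0)$ differs from $\Delta$ by a matrix of rank at most $2\bar r$. By the Eckart--Young theorem, its squared Frobenius norm is at least $\|\Delta\|_F^2-2\bar r\|\Delta\|_{\rm op}^2$. Hence
\begin{equation}\label{eq:s1}
\sum_j\|\Delta_j\|_F^2\le C\|\MM(\eta)\|_F^2+C .
\end{equation}

\emph{Step 2: a bound for two-step links.} Fix $r$ and $j$, and write $\Delta_{rj}=e_{0j}I+P+QG_{0r}$ with $P=e_{1j}G_{0r}+e_{2j}G_r$ and $Q=e_{3j}G_r$. On the unit cube $\mathcal C$, define $\phi_w(v)=K_{0r}(\|w-v\|^2)$ and
\[
\kappa_r=\min_{w\in\mathcal C}\int_{\mathcal C}\inf_{t\in\RR}\|\phi_w-t\phi_{w'}\|_{L^2(\mathcal C)}^2\,dw' .
\]
If $\phi_w=t\phi_{w'}$, evaluating these continuous functions at $w$ and $w'$ gives $K_{0r}(\|w-w'\|^2)^2=1$, so $w=w'$. The integral is thus positive for every $w$. It is continuous in $w$, so $\kappa_r>0$.

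For $i\ne h$,
\[
(\Delta_{rj})_{ih}=P_{ih}+\sum_{l\ne i,h}Q_{il}K_{0r}(d_{lh}).
\]
Given $(w_i,w_h)$, the first term is constant and the summands are independent. Let a tilde indicate that $w_l$ is replaced by an independent copy. Bounding the conditional second moment below by the conditional variance gives
\[
\EE\|\Delta_{rj}\|_F^2\ge\frac12\sum_{i,l,h\text{ distinct}}\EE\{Q_{il}K_{0r}(d_{lh})-\tilde Q_{il}K_{0r}(\tilde d_{lh})\}^2 .
\]
For each $(i,l)$, keep one index $h\ne i,l$ in the cube of $l$. Integrate over $w_h$ and then over the copy of $w_l$, using the lower bound on both densities. The retained expectation is at least $\underline p^2\kappa_r\EE Q_{il}^2$. Hence $\EE\|Q\|_F^2\le C\,\EE\|\Delta_{rj}\|_F^2$.

Since $P$ has zero diagonal, $n_re_{0j}^2+\|P\|_F^2=\|\Delta_{rj}-QG_{0r}\|_F^2$. It follows that
\begin{equation}\label{eq:s2}
n_re_{0j}^2+\EE\|P\|_F^2+\EE\|Q\|_F^2\le C\,\EE\|\Delta_{rj}\|_F^2 .
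\end{equation}

\emph{Step 3: returning to the parameters.} Put $P^*=P+\rho_0e_{0j}G_{0r}$. By \eqref{eq:Delta} and \eqref{eq:ids},
\begin{align*}
c_{0j}(\rho_0G_{0r}-\rho G_r)&=\rho_0P^*+Q,\\
\beta_{20,j}G_{0r}-\beta_{2j}G_r&=P^*-\beta_{10,j}(\rho_0G_{0r}-\rho G_r).
\end{align*}
Use the first identity for one $j$ with $c_{0j}\ne0$, and then the second for every $j$. Recall that $e_{0j}=\beta_{10,j}-\beta_{1j}$. Summing \eqref{eq:s2} over groups and covariates gives
\[
N\dist_N^2(\eta,\eta_0)\le C\sum_j\EE\|\Delta_j\|_F^2 .
\]
Combining this with \eqref{eq:s1} proves the theorem.
\end{proof}

\end{document}
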